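# Sharp Limits of Computing the Bounded-Alphabet Information Bottleneck under Small-Set Expansion: A Split-and-Merge Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative solvers for the information bottleneck (IB) use a prescribed number of symbols, and their guarantees are local. We determine what polynomial time can guarantee globally when the output alphabet may be enlarged to any size independent of the source. Fix $0<J<I<R$, and suppose that some $N$-symbol encoder has relevance at least $I$ and rate at most $R$. We give an algorithm, polynomial for each fixed $N$, that reaches relevance $J$ at rate at most
$$(1+o(1))\,\frac{A(\kappa)}{e\kappa}\,N^{\kappa}\Big(\frac{R-J}{\log N}\Big)^{1-\kappa},\qquad \kappa=\frac{R-I}{R-J},$$
as $N\to\infty$, where $A(\kappa)$ is explicit. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, this is optimal in the worst case, including the constant. For every $N$, the algorithm also reaches relevance arbitrarily close to $I$ at rate at most $R+N-1$ nats. Under the same assumptions, $N-1$ cannot be replaced by $0.57(N-1)$. The algorithm splits unstable symbols, merges them, and performs one closed-form update of the semi-relaxed IB model.

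## I. Introduction

The IB method [1] compresses an observation $X$ into a representation $T$ that stays informative about a target $Y$, where $Y\leftrightarrow X\leftrightarrow T$. We call $I(T;X)$ the *rate* and $I(T;Y)$ the *relevance*. A solver that allocates $N$ symbols to $T$ addresses the relevance-compression function
$$R_N(I):=\min\{I(T;X):\ I(T;Y)\ge I,\ |\mathcal T|\le N\},\tag{1}$$
which is $+\infty$ if the constraints are infeasible.

Available solvers include the Blahut–Arimoto iteration [1], ADMM [3], and an optimal transport method [4]. Chen, Wu, Ye, Wu, Zhang and Wu [2] introduced a semi-relaxed form of (1), in which the marginal of $T$ and the decoder are free variables. Their Alternating Bregman Projection (ABP) algorithm adapts the multiplier to the threshold $I$ and satisfies an exact descent identity. These analyses concern descent and stationarity. They do not compare the output with the global optimum.

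Less is known about global guarantees. Bruno and Vaccaro [5] proved that the IB with unrestricted alphabet is NP-hard to evaluate to inverse-polynomial accuracy. Without a rate constraint, minimizing $H(Y|T)$ over $N$-symbol quantizers is APX-hard [6], while binary targets admit efficient algorithms [7], [8]. Bounds on the number of symbols needed for a given accuracy [9], [10] depend on $|\mathcal Y|$.

In this paper, both source alphabets are arbitrary. An algorithm may use more than $N$ symbols, provided that their number does not depend on the source. We obtain two results. In each, the upper bound is unconditional, and the lower bound assumes the Small-Set Expansion Hypothesis (SSEH) [11], [12] and $\mathrm P\neq\mathrm{NP}$.

- **Nearly full relevance.** For every $N\ge2$ and $\varepsilon>0$, relevance $I-\varepsilon$ is attainable at rate at most $R_N(I)+N-1$. An overhead of $0.57(N-1)$ is not attainable in general (Theorems 1 and 3).
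- **A sharp threshold.** For fixed $0<J<I<R$ and $N\to\infty$, the expression in the abstract is, up to a factor $1+o(1)$, the least rate at which relevance $J$ can be guaranteed whenever $R_N(I)\le R$ (Theorems 2 and 4).

For example, suppose that one nat suffices for relevance $0.9$. Reaching relevance $0.8$ in polynomial time then costs order $\sqrt{N/\log N}$ nats in the worst case.

The semi-relaxed model is what turns local stability into a global comparison (Lemma 1). The sharp constant comes from an entropy inequality for sources with small maximal correlation (Lemma 2), which is asymptotically attained by a Poisson channel that can be hidden in a graph (Lemma 6).

Several ingredients have precedents. Splitting at a second-order instability comes from deterministic annealing [13], and split-and-merge moves are used for mixtures [14]. Our semidefinite rounding follows [15], [16]. Symmetrized tuples of vertices come from [11], [12]. We analyze them through the tensorization of strong data processing [17], one coordinate at a time, in the spirit of [18].

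## II. Problem Formulation

Logarithms are natural and $N\ge2$. A *source* is a joint law of $(X,Y)$ on finite alphabets. As in [2], write $p_i=P_X(x_i)$, $q_k=P_Y(y_k)$, $s_{ki}=P_{Y|X}(y_k|x_i)$ and $w_{ji}=P_{T|X}(t_j|x_i)$. We identify an encoder with its output $T$ and regard $w_j$ as a function of $X$. Put
$$L_\lambda(T)=I(T;X)-\lambda I(T;Y),\qquad \Pi f=\mathbb E[f(X)\,|\,Y],\qquad \Phi(x)=x\log x-x+1 .$$
With $r_j=\mathbb Ew_j$ and $g_j=w_j/r_j$, and with unused symbols omitted,
$$I(T;X)=\sum_jr_j\,\mathbb E\Phi(g_j),\qquad I(T;Y)=\sum_jr_j\,\mathbb E\Phi(\Pi g_j).\tag{2}$$

An algorithm is *efficient* if it is deterministic, runs in time polynomial in the bit length of a rational source, and returns an encoder with at most $N'$ symbols. The polynomial and $N'$ may depend on $N$, the thresholds and the accuracy, but not on the source.

For $0<J<I<R$, let $R_N^{\rm eff}(R,I,J)$ be the infimum of the numbers $R'$ with the following property: some efficient algorithm returns relevance at least $J$ and rate at most $R'$ on every source with $R_N(I)\le R$. Define
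$$\psi(c)=\frac{\Phi(1-c)}{c},\quad \psi(0)=0,\qquad A(\kappa)=\max_{0\le c\le1}c^{\kappa}e^{-(1-\kappa)\psi(c)} .$$
The function $A$ is positive and continuous on $(0,1)$. Our threshold is
$$\Gamma_N=\frac{\lambda_0\sigma}{e\kappa},\quad\text{where}\quad \kappa=\frac{R-I}{R-J},\quad \sigma=\frac{R-J}{\log N},\quad \lambda_0=A(\kappa)\Big(\frac N\sigma\Big)^{\kappa}.\tag{3}$$

In a regular weighted graph on $V$, the *volume* of a set $S$ is $|S|/|V|$. Its *expansion* is the probability that a random-walk step from a uniform vertex of $S$ leaves $S$.

**Hypothesis (SSEH [11], [12]).** *For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some set of volume $\delta$ has expansion at most $\eta$.*
- *No: every set of volume $\delta$ has expansion at least $1-\eta$.*

The hypothesis is used only in Section V.

## III. Semi-Relaxed Model and Stable Sources

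Up to an additive constant, the Lagrangian of the semi-relaxed model [2] is
$$F(\boldsymbol w,\boldsymbol r,\boldsymbol z)=\sum_{i,j}p_iw_{ji}\log\frac{w_{ji}}{r_j}-\lambda\sum_{i,j,k}p_iw_{ji}s_{ki}\log\frac{z_{kj}}{q_k},$$
where $\boldsymbol r$ and the columns of $\boldsymbol z$ are arbitrary probability vectors. Its minimum over $(\boldsymbol r,\boldsymbol z)$ is $L_\lambda(T)$. Its minimum over $\boldsymbol w$ is attained at
$$w_{ji}=\frac{r_je^{-\lambda d_{ij}}}{\sum_{j'}r_{j'}e^{-\lambda d_{ij'}}},\qquad d_{ij}=-\sum_ks_{ki}\log z_{kj}.\tag{4}$$

Let $U$ be an encoder, and let $Q(j|u)$ be a channel with $N$ outputs and positive entries. To *merge $U$ by $Q$*, pass $U$ through $Q$ to obtain $\tilde T$, set $\tilde{\boldsymbol r}=P_{\tilde T}$ and $\tilde{\boldsymbol z}=P_{Y|\tilde T}$, and apply (4) once.

**Lemma 1.** *Let $\lambda\ge1$ and let $n>N$ be an integer. Let $T^*$ be an $N$-symbol encoder, drawn independently of $(U,Y)$ given $X$. For some $Q$ whose entries are positive multiples of $1/n$, merging gives an encoder $T$ with*
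$$L_\lambda(T)\le L_\lambda(T^*)+\lambda I(T^*;Y|U)+\lambda\log\frac n{n-N}.$$

*Proof.* Round the numbers $(1-N/n)P_{T^*|U}(j|u)$ up to positive multiples of $1/n$. For each $u$ they sum to at most one, and we distribute the remainder arbitrarily. This defines $Q$.

The two minimizing properties of $F$ give $L_\lambda(T)\le F(\boldsymbol w^*,\tilde{\boldsymbol r},\tilde{\boldsymbol z})$. Since $\tilde z_{kj}/q_k=P_{\tilde T|Y}(j|y_k)/\tilde r_j$,
$$F(\boldsymbol w^*,\tilde{\boldsymbol r},\tilde{\boldsymbol z})=L_\lambda(T^*)+\lambda\,\mathbb ED(P_{T^*|Y}\|P_{\tilde T|Y})-(\lambda-1)D(\boldsymbol r^*\|\tilde{\boldsymbol r}).$$
Drop the last term. Joint convexity of divergence, applied to the average over $U$ given $Y$, yields
$$\mathbb ED(P_{T^*|Y}\|P_{\tilde T|Y})\le\mathbb ED\big(P_{T^*|U,Y}\|Q(\cdot|U)\big)\le I(T^*;Y|U)+\log\frac n{n-N}.\qquad\blacksquare$$

It therefore suffices to find $U$ for which $I(T^*;Y|U)$ is small for every competitor $T^*$. Let $\rho^2(X;Y)=\max_f\operatorname{Var}\Pi f/\operatorname{Var}f$ be the squared maximal correlation, taken to be zero if $X$ is constant. For $0<\kappa\le1$, define
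$$S_N(\kappa,\alpha)=\sup\big\{I(T;Y)-(1-\kappa)I(T;X)\big\}\ \ge0,$$
where the supremum runs over all sources with $\rho^2\le\alpha$ and all $N$-symbol encoders.

**Lemma 2.** *We have $S_N(1,\alpha)\le(N-1)\alpha$. Moreover, as $N\alpha^{1/\kappa}\to0$,*
$$S_N(\kappa,\alpha)\le(1+o(1))\,\frac\kappa e\,N\big(A(\kappa)\alpha\big)^{1/\kappa},$$
*uniformly for $\kappa$ in a compact subset of $(0,1)$.*

*Proof.* Since $\Phi(x)\le(x-1)^2$, (2) gives
$$I(T;Y)\le\sum_j\frac{\operatorname{Var}\Pi w_j}{r_j}\le\alpha\sum_j(1-r_j)\le\alpha(N-1).$$

For the second claim, $\alpha\to0$, and all error terms below are uniform over sources and encoders. Set $\Theta=\alpha^{-1}\sqrt{\log(1/\alpha)}$. For each symbol define
$$H_j=\{g_j>\Theta\},\qquad \beta_j=\mathbb E[g_j;H_j],\qquad E_j=\mathbb E[\Phi(g_j);H_j^c].$$
In Steps 1 and 2 we fix $j$, omit the index, and write $a=\Pi(g\mathbf 1_{H^c})$ and $v=\Pi(g\mathbf 1_H)$.

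*Step 1: the light part.* The ratio $(x-1)^2/\Phi(x)$ is increasing, and it is at most $2\Theta/\log\Theta$ on $[0,\Theta]$ for large $\Theta$. Also $P(H)\le\beta/\Theta$. Hence
$$\operatorname{Var}a\le\alpha\,\mathbb E(g\mathbf 1_{H^c}-1)^2\le\frac{2\alpha\Theta}{\log\Theta}E+\frac{\alpha\beta}\Theta=o(1)(E+\beta).$$
By Jensen's inequality,
$$\operatorname{Ent}a:=\mathbb E[a\log a]-(1-\beta)\log(1-\beta)\le(1-\beta)\log\Big(1+\frac{\operatorname{Var}a}{(1-\beta)^2}\Big),$$
with both sides zero if $\beta=1$. The right side is at most $2\operatorname{Var}a$ when $\beta\le1/2$. When $\beta>1/2$, we bound it by $\sqrt{\operatorname{Var}a}$, using $\log(1+x)\le\sqrt x$. In both cases,
$$\operatorname{Var}\sqrt a\le\operatorname{Ent}a=o(1)(E+\beta).\tag{5}$$
The first inequality is homogeneous, and for $\mathbb Ea=1$ it follows from $\mathbb E[a\log a]\ge-\log(\mathbb E\sqrt a)^2$.

*Step 2: the heavy part.* Put $u=\sqrt v+2\sqrt a$. Pointwise,
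$$(a+v)\log(a+v)\le a\log a+2v\log u.\tag{6}$$
With $s=a/v$, this reads $(1+s)(1+1/s)^s\le(1+2\sqrt s)^2$. For $s\ge1$ it follows from $(1+1/s)^s\le e$. For $s\le1$ it follows from $(1+1/s)^s\le e^{\sqrt s}\le1+2\sqrt s$.

We have $\mathbb E[\sqrt g\,\mathbf 1_H]\le\beta/\sqrt\Theta$ and $\mathbb Eu\le3$. Bounding the covariance by the maximal correlation and using (5), we obtain
$$\mathbb E\big[(\sqrt g\,\mathbf 1_H)(X)\,u(Y)\big]\le\frac{3\beta}{\sqrt\Theta}+\sqrt{\alpha\beta}\,\big(\sqrt\beta+2\sqrt{\operatorname{Ent}a}\big).$$
If $\beta>0$, Jensen's inequality under the density $g\mathbf 1_H/\beta$ gives
$$2\,\mathbb E\Big[g\mathbf 1_H\log\frac{u}{\sqrt g}\Big]\le\beta\log\alpha+\frac{6\beta}{\sqrt{\alpha\Theta}}+4\sqrt{\beta\operatorname{Ent}a}.$$
This also holds if $\beta=0$. Since $\mathbb E[v\log u]=\mathbb E[g\mathbf 1_H\log u]$ and $\alpha\Theta\to\infty$, (5) and (6) yield
$$\mathbb E\Phi(\Pi g)\le\mathbb E[g\log(\alpha g);H]+(1-\beta)\log(1-\beta)+o(1)(E+\beta).\tag{7}$$

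*Step 3: summation over symbols.* Let $h_j=w_j\mathbf 1_{H_j}$, $h=\sum_jh_j$, $m_j=\mathbb Eh_j=r_j\beta_j$ and $m=\sum_jm_j$. Set
$$B=\sum_j\mathbb E[h_j\log g_j],\qquad \bar E=\sum_jr_jE_j,\qquad Z=\sum_jr_j(1-\beta_j)\log(1-\beta_j).$$
Note that $-m\le Z\le0$. By (2) and (7),
$$I(T;Y)\le B+m\log\alpha+Z+o(1)(\bar E+m),\qquad I(T;X)\ge B-m+\bar E.\tag{8}$$

On $H_j^c$, apply the tangent bound $\Phi(g_j)\ge g_j\log t-t+1$ with $t=(1-\beta_j)(1-h)$. If $t=0$ there, then $g_j=0$, so the bound remains valid. Now multiply by $r_j$, take expectations, and sum. We have $\sum_jr_j\mathbb E(1-t)=1-(1-m)^2$ and $\sum_jr_jP(H_j)\le m/\Theta$. Therefore
$$\bar E\ge Z+\mathbb E\Phi(1-h)+m-m^2-m/\Theta.\tag{9}$$

The right side of (9) is $O(m)$ in absolute value. In the bound on $I(T;Y)-(1-\kappa)I(T;X)$ obtained from (8), the coefficient of $\bar E$ is $-(1-\kappa)+o(1)<0$. We may thus substitute (9), which gives
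$$I(T;Y)-(1-\kappa)I(T;X)\le\kappa B+m\log\alpha+\kappa Z-(1-\kappa)\mathbb E\Phi(1-h)+m^2+o(m).$$

The function $x\mapsto\Phi(1-x)$ is convex and vanishes at zero, so $\Phi(1-h)\ge\sum_jh_j\psi(h_j)$. The definition of $A$ and the bound $r_j\ge m_j$ then give
$$\kappa B-(1-\kappa)\mathbb E\Phi(1-h)\le m\log A(\kappa)+\kappa\sum_jm_j\log\frac1{m_j}\le m\log A(\kappa)+\kappa m\log\frac Nm.$$
With $m_*=N(A(\kappa)\alpha)^{1/\kappa}\to0$, we conclude that
$$I(T;Y)-(1-\kappa)I(T;X)\le m\Big[\kappa\log\frac{m_*}m+m+o(1)\Big].$$
Because $m\le1$, the bracket is positive only if $m=O(m_*)=o(1)$. The bound is then $\kappa m\log((1+o(1))m_*/m)\le(1+o(1))\kappa m_*/e$. $\blacksquare$

Maximal correlation can be dominated by very rare events, on which a split gains almost nothing. We therefore measure instability with bounded functions:
$$\gamma_\lambda(X;Y)=\max_{|f|\le1}\big[\lambda\operatorname{Var}\Pi f-\operatorname{Var}f\big].$$

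**Lemma 3.** *For all $N$, $\lambda\ge1$ and $\zeta>0$ there is $\gamma\in(0,1]$ with the following property. If $\gamma_\lambda(X;Y)<\gamma$, then every $N$-symbol encoder satisfies*
$$I(T;Y)-(1-\kappa)I(T;X)\le S_N(\kappa,1/\lambda)+\zeta\qquad\text{for all }\kappa\in(0,1].$$

*Proof.* Partition the simplex of distributions on $N$ symbols into $n_0$ pieces of $\ell_1$-diameter at most $\eta<1$. Group the values of $X$ by the piece containing $P_{T|X}$. Attach all groups of mass below $m_0=\eta/n_0$ to the heaviest group.

Let $\hat X$ be the resulting group index, and let $\hat T$ have the encoder $\hat w=\mathbb E[w|\hat X]$. Then $I(\hat T;\hat X)\le I(T;X)$, $P_{\hat T}=P_T$, and $\mathbb E\|w-\hat w\|_1\le6\eta$. Entropy is uniformly continuous on the simplex. Hence $I(\hat T;Y)\ge I(T;Y)-\zeta/2$ for a suitable $\eta=\eta(N,\zeta)$.

A centered function of $\hat X$ with supremum norm one has variance at least $m_0$. Thus $\lambda\rho^2(\hat X;Y)\le1+\gamma/m_0$. Erase $Y$ independently, retaining it with probability $(1+\gamma/m_0)^{-1}$. This gives $\rho^2\le1/\lambda$ and loses at most $(\gamma/m_0)\log N$ of relevance. Choose $\gamma$ to make this loss at most $\zeta/2$, and apply the definition of $S_N$. $\blacksquare$

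## IV. The Split-and-Merge Algorithm

### A. Algorithm Derivation and Implementation

**Lemma 4.** *Fix $\lambda\ge1$ and $\gamma\in(0,1]$. There is $c_0=c_0(\lambda,\gamma)>0$ such that, whenever $\gamma_\lambda(X;Y)\ge\gamma$, a binary encoder $B$ with $L_\lambda(B)\le-2c_0$ can be found in deterministic polynomial time.*

*Proof.* Consider the quadratic form $\mathcal Q(f)=\lambda\operatorname{Var}\Pi f-\operatorname{Var}f$. Its semidefinite relaxation replaces the values $f(x_i)$ by vectors $v_i$ of norm at most one. Compute a solution of value at least $\gamma/2$.

Let $\xi$ range over a polynomial-size family of four-wise independent sign vectors. Put
$$Z(x_i)=\Big\langle\xi,\ v_i-\sum_{i'}p_{i'}v_{i'}\Big\rangle,\qquad m_4=\mathbb EZ(X)^4.$$
Then $\mathbb EZ(X)=0$. On average over $\xi$, we have $\mathcal Q(Z)\ge\gamma/2$ and $m_4\le48$.

Set $a=\gamma/(600\lambda)$, $f=aZ\mathbf 1_{\{|aZ|\le1\}}$ and $P(B=\pm1|X)=(1\pm f)/2$. Comparison with a uniform bit gives
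$$I(B;X)\le\mathbb E[f^2/2+f^4]\le\tfrac12a^2\operatorname{Var}Z+a^4m_4.$$
Since $\mathbb E(f-aZ)^2\le a^4m_4$, Pinsker's inequality gives
$$I(B;Y)\ge\tfrac12\operatorname{Var}\Pi f\ge\tfrac12a^2\operatorname{Var}\Pi Z-a^3m_4^{3/4}.$$
The average of $-L_\lambda(B)$ is therefore at least $a^2\gamma/4-67\lambda a^3>a^2\gamma/8$. Take the best $\xi$ and set $c_0=a^2\gamma/16$. $\blacksquare$

**Algorithm 1 (split and merge).** The input consists of a source, $N$, a target $J>0$, an accuracy $\epsilon$, and a finite grid of multipliers $\lambda\ge1$. Set $\zeta=\epsilon/(2+2\log N)$, and choose $n$ with $\log\frac n{n-N}\le\epsilon/2$. Start a list of encoders with the constant encoder.

1. For each $\lambda$ in the grid, take $\gamma$ from Lemma 3 and $c_0$ from Lemma 4, and let $U$ be constant.
   - *Split.* Run Lemma 4 on every conditional source $P_{XY|U=u}$. Call $u$ successful if the resulting bit has conditional Lagrangian at most $-c_0$. If the successful symbols have total probability below $\zeta$, stop splitting. Otherwise replace $U$ by $(U,B)$, with $B$ constant on unsuccessful symbols. Repeat for at most $\lceil\lambda\log N/(c_0\zeta)\rceil$ rounds.
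   - *Merge.* Add $U$ to the list, together with its merges by all $Q$ whose entries are positive multiples of $1/n$.
2. Solve a linear program to find the time-sharing of listed encoders with least rate and relevance at least $J$. Return it, including the time-sharing index in the output symbol.

The number of rounds, the alphabet sizes and the length of the list do not depend on the source. The algorithm is therefore efficient for fixed parameters.

With bounded output alphabets, rate and relevance are uniformly continuous in the encoder, uniformly over sources. The estimates below leave positive slack, so finite precision suffices and we suppress rounding errors.

### B. Global Analysis

Define
$$\mathcal G(\lambda)=\min_{T\text{ in the list}}L_\lambda(T)+\lambda J.$$
By linear programming duality, Step 2 is feasible exactly when $\sup_{\lambda\ge0}\mathcal G(\lambda)$ is finite, and this supremum is the returned rate. The function $\mathcal G$ is concave, and for $s\ge0$,
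$$\mathcal G(0)=0,\qquad \mathcal G(\lambda+s)\le\mathcal G(\lambda)+sJ.\tag{10}$$
In particular, once $\mathcal G$ is negative it stays negative.

**Lemma 5.** *Suppose that $R_N(I)\le R$. For every grid point $\lambda$ and every $\kappa'\in(0,1]$,*
$$\mathcal G(\lambda)\le R+\lambda\left[\frac{S_N(\kappa',1/\lambda)+(1-\kappa')(R-I)+\epsilon}{\kappa'}-(I-J)\right].\tag{11}$$

*Proof.* Let $T^*$ attain (1), so that $L_\lambda(T^*)\le R-\lambda I$. By the chain rule, each completed round lowers $L_\lambda(U)$ by at least $c_0\zeta$. If all rounds are completed, then $L_\lambda(U)\le-\lambda\log N\le L_\lambda(T^*)$, and (11) follows.

Otherwise, Lemma 4 shows that the conditional source satisfies $\gamma_\lambda<\gamma$ outside a set of symbols of probability at most $\zeta$. Draw $T^*$ independently of $(U,Y)$ given $X$. Averaging Lemma 3 gives
$$I(T^*;Y|U)-(1-\kappa')I(T^*;X|U)\le S_N(\kappa',1/\lambda)+\epsilon/2.$$
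Moreover,
$$I(T^*;X|U)-I(T^*;Y|U)=H(T^*|Y,U)-H(T^*|X)\le I(T^*;X)-I(T^*;Y)\le R-I.$$
Hence $\kappa'I(T^*;Y|U)\le S_N(\kappa',1/\lambda)+(1-\kappa')(R-I)+\epsilon/2$. Lemma 1 completes the proof. $\blacksquare$

**Theorem 1.** *For every $N$ and $\varepsilon>0$, an efficient algorithm returns, whenever $R_N(I)<\infty$, an encoder with*
$$I(T;Y)\ge I-\varepsilon,\qquad I(T;X)\le R_N(I)+N-1.$$

*Proof.* We may assume that $J=I-\varepsilon>0$. Put $R=R_N(I)$, so that $J<R\le\log N$. Use $\epsilon=\varepsilon/2$ and a grid from $1$ to $2(N+\log N)/\varepsilon$ with spacing at most $\varepsilon/(4\log N)$.

Lemmas 2 and 5 with $\kappa'=1$ give $\mathcal G(\lambda)\le R+N-1-\lambda\varepsilon/2$ on the grid. This is negative at the last grid point. By (10), $\mathcal G\le J$ on $[0,1]$, and $\mathcal G\le R+N-1-\varepsilon/4$ between grid points. $\blacksquare$

**Theorem 2.** *For fixed $0<J<I<R$, we have $R_N^{\rm eff}(R,I,J)\le(1+o(1))\Gamma_N$ as $N\to\infty$.*

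*Proof.* Use $\epsilon=1/N$ and the grid $1,2,\dots,\lceil2\lambda_0\rceil$. For $\lambda\le\Gamma_N/J$, (10) gives $\mathcal G(\lambda)\le\Gamma_N$.

For the remaining grid points, write $\lambda=\lambda_0e^{-y}$, so that $-1\le y\le O(\log\log N)$. Choose $\kappa'$ by the equation
$$N\big(A(\kappa)/\lambda\big)^{1/\kappa'}=e\sigma.$$
Since $\log(\lambda/A(\kappa))=\kappa\log(N/\sigma)-y$, we have
$$\frac1{\kappa'}-\frac1\kappa=\frac{y/\kappa-1}{(1+o(1))\,\kappa\log N}.$$
Thus $\kappa'\to\kappa$ uniformly. Lemma 2 and the continuity of $A$ give $S_N(\kappa',1/\lambda)/\kappa'\le(1+o(1))\sigma$. Also,
$$\Big(\frac1{\kappa'}-1\Big)(R-I)-(I-J)=\Big(\frac1{\kappa'}-\frac1\kappa\Big)(R-I)=(1+o(1))\,\sigma\Big(\frac y\kappa-1\Big).$$
Substitution into (11) yields
$$\mathcal G(\lambda)\le R+\frac{\lambda_0\sigma}{\kappa}\,e^{-y}\big[y+o(1)(1+|y|)\big].$$
This is at most $(1+o(1))\Gamma_N$, because $ye^{-y}\le1/e$ and $\Gamma_N\to\infty$. It is negative at the last grid point, where $y\to-\log2$. By (10), points between grid points add at most $J$. $\blacksquare$

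## V. Hardness Results

Throughout this section we assume SSEH and $\mathrm P\ne\mathrm{NP}$. We may then take $\delta\le\eta$ in SSEH. Indeed, if $\delta>\eta$, averaging over sets of volume $\delta$ shows that no large graph is a No instance. We may also assume $\delta|V|\ge2$.

### A. Hiding a Poisson Channel

The *Poisson model* with parameters $(W,\mu,\alpha)$ consists of $W$ independent pairs $(C'_\ell,C_\ell)$. Here $C_\ell\sim\mathrm{Poisson}(\mu)$, and $C'_\ell\sim\mathrm{Binomial}(C_\ell,\alpha)$ given $C_\ell$.

**Lemma 6.** *Fix positive integers $W,N'$, rational $\mu>0$ and $\alpha\in(0,1)$, and $\zeta>0$. It is NP-hard to distinguish sources of the following two kinds.*

- *Yes: there are functions $C'(X)$ and $C(Y)$ whose joint law is within total variation $\zeta$ of the Poisson model.*
- *No: every encoder with at most $N'$ symbols satisfies $I(T;Y)\le\alpha I(T;X)+\zeta$.*

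*Proof.* Take an SSEH instance with random-walk operator $G$. The parameter $\eta$ is chosen last. Asymptotic notation refers to $\eta\to0$, uniformly in the graph and in $\delta\le\eta$.

*Construction.* Put $n=\lceil W\mu/\delta\rceil$ and $n_0=\lceil\zeta/(2\delta)\rceil$. Independently for each $i\le n+n_0$, draw a uniform vertex $v_i$, a random neighbor $v_i'$, and a uniform mark $\ell_i\in\{1,\dots,W\}$. Let $Y_i=(v'_i,\ell_i)$. Let $X_i=(v_i,\ell_i)$ with probability $\alpha$, and $X_i=\emptyset$ otherwise. The source is
$$X=\text{the multiset }\{X_1,\dots,X_{n+n_0}\},\qquad Y=(Y_1,\dots,Y_n).$$
Its law can be tabulated in polynomial time, since $n+n_0$ is a constant.

*Yes case.* Let $S$ be the non-expanding set. Let $C'_\ell$ and $C_\ell$ count the entries of $X$ and $Y$ in $S\times\{\ell\}$. Except with probability $n_0\delta+2n\delta\eta=\zeta/2+o(1)$, we have $v_i\notin S$ for all $i>n$, and $\mathbf 1_S(v_i)=\mathbf 1_S(v'_i)$ for all $i\le n$.

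The number of indices $i\le n$ with $v'_i\in S$ is $\mathrm{Binomial}(n,\delta)$, which converges to $\mathrm{Poisson}(W\mu)$ in total variation. Independent marking and retention then give the Poisson model.

*No case, Step 1: sparse functions.* We claim that
$$\|G\mathbf 1_S\|_2^2=o(\delta)\quad\text{for every set $S$ of volume }O(\delta).\tag{12}$$
Cut two sets $S,S'$ of volume $O(\delta)$ into $O(1)$ pieces of volume at most $\delta/2$. Any two pieces lie in a set of volume $\delta$, whose internal edge weight is at most $\eta\delta$. Hence $\langle\mathbf 1_{S'},G\mathbf 1_S\rangle=O(\eta\delta)$.

For fixed $s>0$, the set $S'=\{G\mathbf 1_S>s\}$ has volume $O(\delta/s)$. It follows that $\|G\mathbf 1_S\|_2^2\le s\,O(\delta)+O_s(\eta\delta)$. Since $s$ is arbitrary, (12) holds.

*Step 2: reduction to one coordinate.* Let $T$ have at most $N'$ symbols. Independence of the coordinates and data processing give
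$$I(T;Y)=\sum_{i\le n}I(T,Y^{i-1};Y_i)\le\sum_{i\le n}I(T;Y_i|X^{i-1}),\qquad \sum_{i\le n}I(T;X_i|X^{i-1})\le I(T;X).\tag{13}$$

Fix $i\le n$ and a value of $X^{i-1}$. Consider a symbol of $T$ with conditional probability $r>0$. Given this symbol, the remaining coordinates $X_i,\dots,X_{n+n_0}$ are exchangeable, because $T$ sees only the multiset. Their joint density relative to the product prior is at most $1/r$. Divergence from a product measure is superadditive, so the posterior density $g$ of $X_i$ satisfies
$$g\le1/r,\qquad \mathbb E\Phi(g)\le\log(1/r)/n_0.\tag{14}$$

From now on, $\Pi$ refers to the pair $(X_i,Y_i)$. By (2), the symbol contributes $r\,\mathbb E\Phi(\Pi g)$ to the conditional relevance in (13), and $r\,\mathbb E\Phi(g)$ to the conditional rate. By (14), the symbols with $r<r_0$ contribute at most $N'\sqrt{r_0}\,n/n_0$ to the total relevance. Fix $r_0$ so that this is at most $\zeta/3$.

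*Step 3: contraction in one coordinate.* Let $r\ge r_0$ and fix a small $\tau>0$. Write $g-1=f+f'$, where $f=(g-1)\mathbf 1_{\{|g-1|\le\tau\}}$.

By (14), $f'$ is bounded and its support has probability $O(\delta)$. In particular, $f'(\emptyset)=0$ for small $\eta$. For any function $\varphi$,
$$\Pi\varphi(v,\ell)=\alpha\,[G\varphi(\cdot,\ell)](v)+(1-\alpha)\varphi(\emptyset).$$
Thus (12) gives $\mathbb E(\Pi f')^2=o(\delta)$, and hence $(\mathbb Ef)^2=(\mathbb E\Pi f')^2=o(\delta)$. The same formula gives $\operatorname{Var}\Pi f\le\alpha\,\mathbb Ef^2$. Taylor's theorem gives $\mathbb Ef^2\le2(1+\tau)\mathbb E\Phi(g)$.

For $|a|\le\tau$ and $a+b\ge-1$,
$$\Phi(1+a+b)\le(1+O(\tau))\,a^2/2+O(1/\tau)\,b^2.$$
This follows from Taylor's theorem if $|b|\le\tau$, and from $\Phi(1+a+b)\le(a+b)^2\le4b^2$ otherwise. Taking $a=\Pi f$ and $b=\Pi f'$, we obtain
$$\mathbb E\Phi(\Pi g)\le(1+O(\tau))\,\alpha\,\mathbb E\Phi(g)+o(\delta).$$
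Insert this into (13), and use $n=O(1/\delta)$ and $I(T;X)\le\log N'$. The result is
$$I(T;Y)\le\alpha I(T;X)+O(\tau)\log N'+\zeta/3+o(1).$$
Choosing $\tau$ and then $\eta$ sufficiently small finishes the proof. $\blacksquare$

### B. Lower Bounds on the Rate

For $c\in(0,1]$, define an encoder $T_c$ with $W+1$ symbols as follows. If $C'$ is the $\ell$-th unit vector, output $\ell$ with probability $c$. In all other cases, output $0$.

Since $T_c$ has a finite alphabet, $I(T_c;C')$ and $I(T_c;C)$ are continuous in total variation. On a Yes source, $I(T_c;X)=I(T_c;C')$ and $I(T_c;Y)\ge I(T_c;C)$. Strict upper bounds on rate and strict lower bounds on relevance therefore pass from the Poisson model to Yes sources when $\zeta$ is small.

Suppose that an efficient algorithm meets a guarantee on Yes sources that no $N'$-symbol encoder can meet on No sources, with a positive margin. Evaluating its output then distinguishes the two cases. Both proofs below use this observation, with $N'$ equal to the alphabet bound of the algorithm.

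**Theorem 3.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For every $N$ there are $I>\varepsilon>0$ such that no efficient algorithm guarantees relevance at least $I-\varepsilon$ and rate at most $R_N(I)+0.57(N-1)$ on all sources with $R_N(I)<\infty$.*

*Proof.* Take $W=N-1$ and $\mu=c=1$, and let $\alpha\to0$. For $\ell\ge1$, we have $P(T_1=\ell)/\alpha\to1$ and $P(T_1=\ell|C)/\alpha\to C_\ell$. Hence $H(T_1)\to0$. By (2) and Fatou's lemma,
$$\liminf_{\alpha\to0}\frac{I(T_1;C)}{W\alpha}\ge\mathbb E\Phi(C_1)=\frac1e\sum_{k\ge2}\frac{\log k}{(k-1)!}=0.5734\ldots$$
Fix a small rational $\alpha$, and put $I=0.573\,W\alpha$ and $\varepsilon=0.001\,W\alpha$. For small $\zeta$, Yes sources have $R_N(I)<0.0005\,W$. On No sources, relevance $I-\varepsilon$ requires rate at least $0.571\,W$. $\blacksquare$

**Theorem 4.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For fixed $0<J<I<R$ and $\kappa=(R-I)/(R-J)$, as $N\to\infty$,*
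$$R_N^{\rm eff}(R,I,J)=(1+o(1))\,\frac{A(\kappa)}{e\kappa}\,N^\kappa\Big(\frac{R-J}{\log N}\Big)^{1-\kappa}.$$

*Proof.* The right side is $(1+o(1))\Gamma_N$, so Theorem 2 gives the upper bound. For the lower bound, we combine the hidden Poisson channel with an easy component that supplies slightly less than $J$ nats.

*Parameters.* Let $c$ attain $A(\kappa)$. Put $N_0=\lceil\sqrt N\rceil$, $W=N-N_0$ and $\omega=(\log N)^{-1/2}$. For given $W$, the law of $C'$ depends only on $\nu=W\alpha\mu$. With $\pi=\nu e^{-\nu}$ and $H_2$ the binary entropy,
$$I(T_c;C')=H_2(c\pi)+c\pi\log W-\pi H_2(c)=c\pi\Big[\log\frac W\nu+\psi(c)+O(\nu)\Big].\tag{15}$$
Write $m=(1-\omega)c\pi$. For large $N$, the intermediate value theorem gives $\nu\in[\sigma/(2c),2\sigma/c]$ such that
$$(1-\omega)I(T_c;C')=R-J+m/\kappa.\tag{16}$$
By (15), $m\sim\sigma$ and $\nu\sim\sigma/c$. Set
$$t=J-m/\kappa,\qquad \mu=e^{-(I-t)/m},\qquad \alpha=\nu/(W\mu).$$
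Equations (15) and (16) give $(R-J)/m=\log(W/\nu)+\psi(c)-1/\kappa+o(1)$. Since $I-J=(1-\kappa)(R-J)$,
$$\log\frac1\alpha=\kappa\log\frac W\nu-(1-\kappa)\psi(c)-1+o(1).$$
Thus $1/\alpha\sim\lambda_0/e$. In particular $\alpha<1$ for large $N$, and
$$(J-t)/\alpha\sim\Gamma_N.\tag{17}$$

*The source.* Choose a random variable $X_0$ on $N_0$ symbols with $P(X_0=0)=1-\omega$ and $H(X_0)=t$. This is possible because $H_2(\omega)\to0$ and $\omega\log(N_0-1)\to\infty$. Take $(X,Y)$ from Lemma 6, independent of $X_0$, and use the source
$$\bar X=(X_0,X),\qquad \bar Y=(X_0,Y).$$

*Yes case.* Output $X_0$ if $X_0\ne0$, and otherwise output $T_c$ on a disjoint alphabet. This uses $N$ symbols and determines $X_0$. In the Poisson model, its rate is $t+(1-\omega)I(T_c;C')=R$.

For $\ell\ge1$, the event $T_c=\ell$ forces $C_\ell\ge1$, which has prior probability $1-e^{-\mu}<\mu$. The relevance is therefore
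$$t+(1-\omega)I(T_c;C)>t+m\log(1/\mu)=I.$$
Decrease $t$ slightly, keeping $\mu$ and $\alpha$ fixed, so that the rate is strictly below $R$ and the relevance remains strictly above $I$. Then perturb the parameters to rational values. Both changes can be small enough to preserve (17). For small $\zeta$, Yes sources satisfy $R_N(I)\le R$.

*No case.* Apply Lemma 6 conditionally on $X_0$. Every encoder with at most $N'$ symbols satisfies
$$I(T;\bar Y)\le H(X_0)+I(T;Y|X_0)\le t+\alpha I(T;\bar X)+\zeta.$$
Relevance $J$ thus requires rate at least $(J-t-\zeta)/\alpha$. Since $\zeta$ is arbitrary, (17) proves the lower bound. $\blacksquare$

An encoder with $N'$ symbols has rate at most $\log N'$. Under the assumptions of Theorem 4, an efficient algorithm that guarantees relevance $J$ therefore needs at least $\exp((1-o(1))\Gamma_N)$ symbols. In particular, for large $N$, a polynomial-time solver that keeps only $N$ symbols cannot guarantee relevance $J$, although the larger threshold $I$ is feasible. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the same proofs cover randomized algorithms, including ABP with polynomially many iterations and random restarts.

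## VI. Conclusion

We have shown that splitting, merging and one semi-relaxed update give a global guarantee for the $N$-symbol IB problem on every finite source. Under SSEH and $\mathrm P\ne\mathrm{NP}$, the resulting worst-case rate is asymptotically optimal among polynomial-time algorithms with bounded output alphabets, for all fixed $0<J<I<R$.

The algorithm's alphabet size and running time grow rapidly with $N$ and the accuracy, and we make no claim of practical speed. The lower bounds do not cover output alphabets that grow with the source. At nearly full relevance, the optimal additive overhead lies between $0.57(N-1)$ and $N-1$ under the same assumptions, and its exact value remains open.
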